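# MINIMAX ESTIMATION AND VARIABLE SELECTION WITHOUT POSITIVITY FOR PARTIALLY LINEAR ADDITIVE AND INTERACTION MODELS UNDER MISSING DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partially linear models whose nonparametric part is a sum of $r$-Hölder functions of at most $k$ covariates. Responses are missing at random, and the selection probability may vanish on a set of arbitrary shape. Positivity is replaced by marginal overlap: the $k$-dimensional marginal densities of the complete cases are bounded below. We assume a bounded number of relevant covariates, covariate densities bounded above, bounded nondegenerate linear covariates, and errors of bounded variance.

We prove that the regression function is identified on the whole cube if $r>k-1$, and that identification can fail if $r\le k-1$. For $r>k-1$ and $r\ge1/2$, the minimax rate is $n^{-(r-k+1)/(2r+1)}$. Thus additive models keep Stone's rate without any connectivity or spectral-gap condition, while interaction models lose a power of $n$. With $d$ candidate covariates, $N$ arbitrary outliers and confidence level $1-\alpha$, the sharp rate for estimation and variable selection is obtained on replacing $1/n$ by $(N+\log d+\log(1/\alpha))/n$. The lower bounds require at least $2k$ relevant covariates and sufficiently loose constants in the design conditions.

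2020 Mathematics Subject Classification: 62G08, 62C20, 62D10, 62G35.

Keywords and phrases: missing response, marginal overlap, concurvity, minimax rate, variable selection, robust estimation.

## 1. Introduction

The partially linear model with interactions of order $k$ is

$$Y=X^T\beta+g(Z)+\varepsilon,\qquad g(z)=\sum_{|S|\le k}g_S(z_S),\tag{1}$$

where $X\in\mathbb R^p$, $Z\in[0,1]^d$, $z_S=(z_l)_{l\in S}$ and $E(\varepsilon\mid X,Z)=0$. The functions $g_S$ have Hölder smoothness $r$. The case $k=1$ is the partially linear additive model. The covariates are always observed, and $Y$ is observed when $\delta=1$. Responses are missing at random, so that $P(\delta=1\mid Y,X,Z)=\pi(X,Z)$.

For additive models, Lian [2] studied penalized variable selection, and Lv et al. [3] based it on modal regression. Zhao and Xue [4] used imputation for varying-coefficient models with missing responses. Xia and Wang [1] combined these ideas for model (1) with $k=1$. They state the rate $n^{-r/(2r+1)}$ for each component, for $r>1/2$, under conditions that involve only the one-dimensional densities of $Z$ and put no lower bound on $\pi$. Something more has to be assumed (Example 5.3). Their formulation nevertheless raises a basic question. Can additive structure take the place of positivity, so that responses can be imputed where none is ever observed?

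The usual theory assumes that $\pi$ is bounded below and that the joint density of $Z$ is bounded above and below. The optimal $L^2$ rate is then $n^{-r/(2r+k)}$, by Stone [5, 6] and Huang [7]. Recent minimax work on dependent designs retains the two-sided density bound [8]. Positivity excludes every deterministic selection rule, and it is restrictive when there are many covariates [9].

Without these assumptions, distinct additive functions may agree on the complete cases. This is the concurvity of Buja et al. [10]. Smooth backfitting [11] works with one- and two-dimensional densities, but relies on a spectral gap of the given design. The closest earlier work is that of Dong and Ma [12]. For discrete and Gaussian covariates with overlapping marginals, they bound the extrapolation error of additive functions by the inverse of an eigenvalue. They also show by block-diagonal examples that marginal overlap alone fails for unrestricted components. Šola et al. [13] extrapolate interactions in a different model, in which noise enters inside ridge functions.

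We show that smoothness can replace the spectral gap, and we find the exact cost. Put

$$\gamma=\frac{r-k+1}{2r+1}.$$

Assume a bounded number of relevant covariates, densities bounded above, bounded nondegenerate $X$, bounded error variance, and marginal overlap of order $k$. Our results are the following.

1. The model is identified when $r>k-1$. If also $r\ge1/2$, then $g$, $\beta$ and $EY$ can be estimated at the rate $n^{-\gamma}$, uniformly over all measurable selection mechanisms (Theorem 3.1).
2. With at least $2k$ relevant covariates and a small enough overlap constant, the threshold $k-1$ and the exponent $\gamma$ are both sharp. Overlap of any higher fixed order improves neither, once there are enough relevant covariates (Theorem 3.2).
3. In the same range of $r$, we find the sharp dependence on the number of outliers, the number of candidate covariates and the confidence level, for both estimation and selection. Here the lower bound also needs a large enough density bound (Theorem 3.3).

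For $k=1$, $\gamma$ is Stone's exponent. For $k\ge2$ it is strictly smaller, because

$$\frac r{2r+k}-\gamma=\frac{(k-1)(r+k)}{(2r+k)(2r+1)}.$$

The additive model is therefore the only member of the hierarchy in which positivity can be dropped at no cost in the rate for $g$.

The main tool is an inequality for functions of order $k$ on arbitrary measurable sets (Lemma 6.1). If such a function is small on the complete cases, a pigeonhole argument confines a mixed derivative of order $k-1$ to a few short intervals along each coordinate line. Continuity then makes that derivative nearly constant. For $k=1$, identification by continuity across a boundary is the idea of the regression discontinuity design [14]. Here the boundaries are unknown and need have no regularity. To our knowledge the inequality, the threshold and the exponent are new.

We do not obtain a rate for $k=1$ and $r<1/2$, and our estimator is not the modal estimator of [1].

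## 2. Estimation and Variable Selection

The data are independent copies $(X_i,Z_i,\delta_i,\delta_iY_i)$, $i=1,\dots,n$. Let $r_0=\lceil r\rceil-1$. The Hölder norm $\|g\|_r$ is the largest of the sup norms of the derivatives of order at most $r_0$ and the $(r-r_0)$-Hölder constants of the derivatives of order $r_0$.

For $J\subset[d]=\{1,\dots,d\}$, let $\mathcal G_J$ be the set of functions of the form (1) that depend only on $z_J$ and satisfy $\|g\|_r\le L$. We write

$$\theta=(\beta,g),\quad \Theta_J=[-L,L]^p\times\mathcal G_J,\quad \eta_\theta(x,z)=x^T\beta+g(z),\quad \|\theta\|^2=|\beta|^2+\|g\|_2^2 .$$

The norm $\|g\|_2$ refers to Lebesgue measure on the whole cube, including the region where $\pi=0$.

We start from the minimax linear estimator of Donoho [15]. Let $\Lambda(\theta)$ be a coordinate $\beta_j$ or a value $g(z)$. For $\omega\in\mathbb R^n$ put

$$b_J(\omega)=\max_{\theta\in\Theta_J}\Big|\Lambda(\theta)-\sum_i\omega_i\delta_i\eta_\theta(X_i,Z_i)\Big|,$$

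and define

$$\hat\omega=\arg\min_\omega\{b_J(\omega)^2+|\omega|^2\},\qquad \hat\Lambda=\sum_i\hat\omega_i\delta_iY_i.\tag{2}$$

The objective is strictly convex and coercive. Its minimizer is unique and depends continuously on $z$ and on the covariates. This defines $\hat\theta_J=(\hat\beta,\hat g)$ and the imputed mean

$$\hat\vartheta=\frac1n\sum_i\big\{\delta_iY_i+(1-\delta_i)\big(X_i^T\hat\beta+\hat g(Z_i)\big)\big\}.$$

Now suppose that $g$ depends on at most $s$ unknown coordinates. Suppose also that an adversary who sees the sample may replace up to $N$ records by arbitrary points of the sample space. We use a median in a metric space, as in [16]. Take

$$B=\big\lceil25\{N+2s\log d+\log(1/\alpha)\}\big\rceil\tag{3}$$

disjoint blocks of $\lfloor n/B\rfloor$ records, and let $\hat\theta_{J,b}$ be the estimator (2) computed from block $b$. For each $I\subset[d]$ with $|I|=s$, fix a finite $n^{-1}$-net of $\Theta_I$ in the norm $\|\cdot\|$. Let $\tilde\theta=(\tilde\beta,\tilde g)$ minimize

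$$\max_{J\supset I,\ |J|=\min(2s,d)}\ \operatorname*{med}_{1\le b\le B}\ \|\theta'-\hat\theta_{J,b}\|\tag{4}$$

over all $I$ and all $\theta'$ in the net of $\Theta_I$. Here med is the $\lceil B/2\rceil$-th smallest value. If $B>n$, put $\tilde\theta=0$.

The *effect* of $X_j$ is $|\beta_j|$. The effect of $Z_l$ is

$$\|g\|_{[l]}=\Big\|g-\int_0^1g\,dz_l\Big\|_2 ,$$

which for $k=1$ is the norm of the centered $l$-th component. A covariate is *relevant* if its effect is nonzero. We select the covariates whose effect under $\tilde\theta$ exceeds a threshold.

## 3. Theoretical Property

Fix integers $p\ge1$ and $s\ge k\ge1$, and numbers $r,L,\sigma>0$, $a\in(0,1]$ and $A\ge1$. The dimension $d\ge s$ may depend on $n$. Taking $s=d$ gives the model without sparsity. Constants $c,C$ depend only on the fixed quantities, and in Theorem 3.2 also on $m$. We use the following conditions.

**(C-1)** $\theta\in\Theta_{J_0}$ for some $J_0$ with $|J_0|=s$.

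**(C-2)** For every $J$ with $|J|\le2s$, the conditional density of $Z_J$ given $X$ exists and is at most $A$.

**(C-3)** (Marginal overlap of order $k$.) For every $T$ with $|T|\le k$ and every Borel set $E\subset[0,1]^T$, we have $P(\delta=1,Z_T\in E)\ge a|E|$.

**(C-4)** $X\in[-1,1]^p$, and the eigenvalues of $\operatorname{Cov}(X\mid\delta=1)$ are at least $a$.

**(C-5)** $E(\varepsilon\mid X,Z)=0$ and $E(\varepsilon^2\mid X,Z)\le\sigma^2$.

No regularity of $\pi$ or of the support of the complete cases is assumed. A discrete $X$ may even be a function of $Z$.

**Theorem 3.1.** *Suppose that (C-1)–(C-5) hold and $r>k-1$. Then $\theta$ is identified by the law of the observed data. Suppose also that $r\ge1/2$, and let $J\supset J_0$ with $|J|\le2s$. Then the estimator (2) has the following properties.*

(i) $\ \sup_zE\{\hat g(z)-g(z)\}^2+E|\hat\beta-\beta|^2+E(\hat\vartheta-EY)^2\le Cn^{-2\gamma}$.

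(ii) *If $(X,Z_J)$ has a Lebesgue density bounded by $A$, then $E|\hat\beta-\beta|^2\le C/n$.*

The next theorem shows that the threshold and the exponent are sharp already for one fixed and known design. Its errors are Gaussian, so it applies equally to mean, median and modal regression.

**Theorem 3.2.** *For every $m\ge k$ there is an integer $d_0$, equal to $2k$ when $m=k$, with the following property. Let $d\ge s\ge d_0$. Let $X$ be uniform on $\{0,1\}^p$, $Z$ uniform on $[0,1]^d$ and $\varepsilon\sim N(0,\sigma^2)$, all independent. There is a $\{0,1\}$-valued selection rule $\pi$, not depending on $n$, that satisfies (C-4) and marginal overlap of order $m$ for some $a>0$, and for which the following hold.*

(i) *If $r\le k-1$, some $\theta\in\Theta_{[d_0]}$ gives the same law of the observed data as $\theta=0$, although $\beta_1$, $g$ and $EY$ are all nonzero.*

(ii) *If $r>k-1$, every estimator of $\beta_1$, of $EY$, or of $g$ in $L^2$ has error at least $cn^{-\gamma}$ with probability at least $1/8$ for some $\theta\in\Theta_{[d_0]}$. The estimator may use $\pi$ and the covariate law.*

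We turn to outliers and variable selection. For $0<\alpha\le1/16$ and an integer $N\ge0$, put

$$\rho=\min\Big\{1,\Big(\frac{N+\log d+\log(1/\alpha)}n\Big)^{\gamma}\Big\}.$$

**Theorem 3.3.** *Let $r>k-1$ and $r\ge1/2$. Consider all laws satisfying (C-1)–(C-5), with up to $N$ records replaced by an adversary.*

(i) *With probability at least $1-\alpha$, we have $\|\tilde\theta-\theta\|\le C_1\rho$. On this event the threshold $C_1\rho$ selects no irrelevant covariate, and it selects every covariate whose effect exceeds $2C_1\rho$.*

(ii) *Let $s\ge2k$, and let $a$ be small enough and $A$ large enough in terms of $k$ and $s$. Then no estimator has error at most $c\rho$ with probability at least $1-\alpha$ uniformly over the model. No rule recovers the relevant covariates with that probability uniformly over the laws whose nonzero effects are all at least $c\rho$.*

The lower bound for the term $N$ uses heavy-tailed errors, and that for $\log d$ uses dependent covariates. For $k=1$, fixed $d$ and $\alpha$, and no outliers, the selection boundary is $n^{-r/(2r+1)}$. This is the order that the tuning parameters are required to exceed in Theorem 3.2 of [1].

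## 4. Algorithm and Selection of Regularization Parameters

### 4.1. Algorithm

**Step 1.** Divide the sample into $B$ blocks, with $B$ given by (3).

**Step 2.** Solve the convex problem (2) for each block and each set $J$ of size $\min(2s,d)$.

**Step 3.** Minimize (4) and threshold the estimated effects.

Step 2 involves a maximum over a Hölder ball, and Step 3 is an exhaustive search. We make no claim about running time.

### 4.2. Selection of regularization parameters

The weights in (2) use only $k$, $r$ and $L$. They need no bandwidth, no estimate of $\pi$, and no knowledge of $a$, $A$ or $\sigma$. The number of blocks uses $s$, $N$ and $\alpha$, and the selection threshold depends on all the constants of the model. Adaptation to an unknown $r$ is not considered.

## 5. Examples

The examples are analytic, and no simulations are reported. Take $X$ bounded, nondegenerate and independent of $Z$. Take $Z$ uniform unless stated otherwise.

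**Example 5.1.** Let $k=1$ and $d=2$, and observe $Y$ exactly when $(Z_1-\frac12)(Z_2-\frac12)>0$. Half of the square is never observed. The function $1\{z_1>\frac12\}-1\{z_2>\frac12\}$ vanishes on the complete cases, so the design has no spectral gap. Condition (C-3) holds with $a=1/2$. For $r\ge1/2$, Theorem 3.1 gives the rate $n^{-r/(2r+1)}$ at every point of the square. The same conclusion holds for every measurable rule with the same marginal bound.

**Example 5.2.** Let $k=2$ and $d=4$. Lipschitz components need not be identified under pairwise overlap. For $r=2$, the minimax rate is $n^{-1/5}$ when $a$ is small, compared with $n^{-1/3}$ under positivity.

**Example 5.3.** If $Z_1=Z_2$, then $f(z_1)-f(z_2)$ is invisible for every $f$, so (C-2) cannot be dropped. If $Y$ is missing exactly when $(Z_1,\dots,Z_k)\in[0,\frac12]^k$, then overlap of order $k-1$ holds, but a smooth bump supported in that box is invisible. So the order in (C-3) cannot be lowered. The conditions of [1] exclude neither equal covariates nor a selection probability that vanishes on an interval of values of $Z_1$.

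## 6. Proof of Theorems

Fix $J$ with $|J|\le2s$, and put $\mu(E)=P\{\delta=1,(X,Z_J)\in E\}$. By (C-2), $\mu$ has a density $q\le A$ with respect to the product of the law $P_X$ of $X$ and Lebesgue measure.

We use the anchored decomposition (see [17])

$$g=\sum_{S\subset J}g_S,\qquad g_S(z_S)=\sum_{V\subset S}(-1)^{|S\setminus V|}g(z_V,0).$$

Each $g_S$ vanishes when one of its arguments is zero. A function has the form (1) exactly when $g_S\equiv0$ for all $|S|>k$. For $g\in\mathcal G_J$, the remaining components satisfy $\|g_S\|_r\le2^kL$. The set $\Theta_J$ is convex and symmetric, and it is compact in the uniform norm by the Arzelà–Ascoli theorem.

**Lemma 6.1.** *Suppose that (C-2)–(C-4) hold and $r>k-1$. For every $\theta\in\Theta_J$, every $\lambda\ge0$ and every $h=1/K$ with $K$ a positive integer,*

$$|\beta|+\|g\|_\infty\le Ch^{1-k}R,\qquad R=h^r+\lambda+h^{-1}\int(|\eta_\theta|-\lambda)_+\,d\mu .\tag{5}$$

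**Proof.** Write $\eta=\eta_\theta$. Fix $T\subset J$ with $1\le j=|T|\le k$, fix $l\in T$, and put $U=T\setminus\{l\}$. Let $\partial_U$ differentiate once in each variable of $U$. Its order is $j-1\le k-1\le r_0$.

Write $z_T=(u,v)$ with $u=z_U$ and $v=z_l$. The remaining variables $w=(x,z_{J\setminus T})$ carry the probability measure $\nu=P_X\otimes\text{Lebesgue}$. If $U$ is empty, $\partial_U$ is the identity and $[0,1]^U$ is a point of mass one.

*Step 1: a bound on each small cube.* Divide $[0,1]^T$ into closed cubes $Q$ of side $h$, and put

$$q_Q(w)=\frac1{|Q|}\int_Qq\,dz_T,\qquad e_Q(w)=\frac1{|Q|}\int_Q(|\eta|-\lambda)_+\,q\,dz_T,\qquad \bar e_Q=\int e_Q\,d\nu .$$

By (C-3), $\int q_Q\,d\nu\ge a$. Since $q_Q\le A$, it follows that $\nu(q_Q\ge a/2)\ge a/(2A)$. Markov's inequality then shows that

$$W_Q=\{w:\ q_Q(w)\ge a/2,\ \ e_Q(w)\le(4A/a)\bar e_Q\}$$

satisfies $\nu(W_Q)\ge a/(4A)$.

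Let $w\in W_Q$. We claim that every polynomial $P$ in $z_T$ of degree at most $r_0$ satisfies

$$h^{j-1}\max_Q|\partial_UP|\le\frac C{|Q|}\int_Q|P|\,q(\cdot,w)\,dz_T.\tag{6}$$

Rescale $Q$ to the unit cube and normalize so that $\max|P|=1$. The left side is then bounded, by equivalence of norms. These polynomials form a compact set, and each has a null zero set. Hence there is a single $t>0$ with $|\{|P|\le t\}|\le a/(8A)$ for all of them. On the other hand, $q(\cdot,w)\ge a/4$ on a set of measure at least $a/(4A)$. The integral is therefore at least $ta^2/(32A)$, which proves (6).

Take for $P$ the Taylor polynomial of degree $r_0$ of $\eta(\cdot,w)$ at the center of $Q$. On $Q$ we have $|\eta-P|\le Ch^r$ and $|\partial_U\eta-\partial_UP|\le Ch^{r-j+1}$. Also $|\eta|\le\lambda+(|\eta|-\lambda)_+$. Thus (6) gives

$$\max_Q|\partial_U\eta(\cdot,w)|\le Ch^{1-j}(h^r+\lambda+\bar e_Q),\qquad w\in W_Q.\tag{7}$$

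*Step 2: a bound along each line.* For $S$ with $l\in S\subset J$ and $|S|\le k$, put

$$G_{S,l}(z_{S\setminus\{l\}})=\max_{z_l}|\partial_{S\setminus\{l\}}g_S(z_S)|,\qquad I_{S,l}=\int G_{S,l}\,dz_{S\setminus\{l\}} .$$

Fix $u$ in the interior of a grid cube $Q'\subset[0,1]^U$. Let $Q_1,\dots,Q_K$ be the cubes of $[0,1]^T$ that lie above $Q'$. For each $v$, choose $i$ with $(u,v)\in Q_i$ and put $W(v)=W_{Q_i}$. By (7),

$$|\partial_U\eta(u,v,w)|\le\Delta(u):=Ch^{1-j}\Big(h^r+\lambda+\sum_{i=1}^K\bar e_{Q_i}\Big),\qquad w\in W(v).$$

Put $\psi(v)=\partial_Ug_T(u,v)$. Only components with $S\supset T$ contribute terms to $\partial_U\eta$ that depend on $v$. Therefore

$$\partial_U\eta(u,v,w)=\psi(v)+\sum_{S\supsetneq T}\partial_Ug_S+(\text{terms free of }v).$$

For $S\supsetneq T$, the component $g_S$ vanishes on the faces $z_i=0$, $i\in S\setminus T$. So $\partial_Ug_S$ is the integral of $\partial_{S\setminus\{l\}}g_S$ over the box $\prod_{i\in S\setminus T}[0,z_i]$. The middle sum is consequently bounded in absolute value by

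$$\zeta(u)=\sum_{S\supsetneq T,\ |S|\le k}\ \int G_{S,l}(u,z_{S\setminus T})\,dz_{S\setminus T}.$$

Evaluating at a common $w$, we obtain

$$W(v)\cap W(v')\ne\emptyset\quad\Longrightarrow\quad|\psi(v)-\psi(v')|\le2\Delta(u)+2\zeta(u).\tag{8}$$

The function $\psi$ is continuous, $\psi(0)=0$, and $\max|\psi|=G_{T,l}(u)$. Let $K_0=\lfloor4A/a\rfloor$. By the intermediate value theorem there are $v_0,\dots,v_{K_0}$ with $|\psi(v_i)|=iG_{T,l}(u)/K_0$. The $K_0+1$ sets $W(v_i)$ have total measure greater than one, so two of them meet. By (8),

$$G_{T,l}(u)\le2K_0\{\Delta(u)+\zeta(u)\}.$$

*Step 3: integration and induction.* We have $\sum_Q|Q|\bar e_Q=\int(|\eta|-\lambda)_+d\mu$ and $|Q'|=|Q|/h$. Integrating over $u$ gives

$$I_{T,l}\le Ch^{1-|T|}R+2K_0\sum_{S\supsetneq T,\ |S|\le k}I_{S,l}.$$

The sum is empty when $|T|=k$. Downward induction on $|T|$ yields $I_{T,l}\le Ch^{1-k}R$ for every $T$ and $l$. Integrating $\partial_Ug_T$ from the coordinate faces shows that $\|g_T\|_\infty\le I_{T,l}$. Hence

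$$\|g-g(0)\|_\infty\le Ch^{1-k}R.$$

Finally, let $V=X^T\beta+g(0)$. Since $\int|\eta|\,d\mu\le R$ and $P(\delta=1)\ge a$, we have $E(|V|\mid\delta=1)\le Ch^{1-k}R$. By (C-4),

$$a|\beta|^2\le\operatorname{Var}(V\mid\delta=1)\le4\sqrt p\,|\beta|\,E(|V|\mid\delta=1).$$

This bounds $|\beta|$, and then $|g(0)|$, by $Ch^{1-k}R$. $\square$

In particular, let $g\in\mathcal G_J$ satisfy $|g|\le\lambda\le1$ on a measurable set whose $k$-dimensional marginals are at least $a$. Taking $h\asymp\lambda^{1/r}$ gives $\|g\|_\infty\le C\lambda^{(r-k+1)/r}$.

We next pass from the sample to $\mu$. The functions concerned have empirical norm at most $n^{-1/2}$, which is far below the scale at which empirical and population norms can be compared. We compare level sets instead, using only lower tails, in the spirit of [18]. Put

$$\mathcal E_n=\Big\{\theta\in\Theta_J:\ \sum_i\delta_i\eta_\theta(X_i,Z_i)^2\le1\Big\}.$$

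**Lemma 6.2.** *Let $r\ge k/2$ and $\tau\ge0$. With probability at least $1-Ce^{-\tau}$,*

$$n\,\mu(|\eta_\theta|>t)\le C(t^{-2}+\tau)\qquad\text{for all }\theta\in\mathcal E_n,\ t>0.\tag{9}$$

**Proof.** Every $\eta_\theta$ is bounded by $L_1=(p+1)L$. An $r$-Hölder ball on $[0,1]^k$ has sup-norm metric entropy at most $Ct^{-k/r}$ at radius $t$ [19, Theorem 2.7.1]. Apply this to each anchored component, cover $[-L,L]^p$, and use $k/r\le2$. For $0<t\le L_1$, the class $\{\eta_\theta:\theta\in\Theta_J\}$ then has a $t/4$-net of cardinality at most $\exp(C_0t^{-2})$.

For each $t=2^{-i}L_1$, $i\ge0$, and each member $\eta'$ of the corresponding net, put $E=\{|\eta'|>3t/4\}$. The number of complete cases in $E$ is binomial. By Chernoff's bound it is below $n\mu(E)/2$ with probability at most $e^{-n\mu(E)/8}$.

Call $E$ large if $n\mu(E)\ge8\{(C_0+1)t^{-2}+\tau\}$. Outside an event of probability at most $\sum_te^{-t^{-2}-\tau}\le Ce^{-\tau}$, every large $E$ contains at least $n\mu(E)/2$ complete cases.

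Let $\theta\in\mathcal E_n$, and choose $\eta'$ within $t/4$ of $\eta_\theta$. Then

$$\{|\eta_\theta|>t\}\subset E\subset\{|\eta_\theta|>t/2\}.$$

So $E$ contains at most $4t^{-2}$ complete cases. Either $E$ is not large, or $n\mu(E)\le8t^{-2}$. This proves (9) for dyadic $t$, and monotonicity gives it for all $t$. $\square$

**Proof of Theorem 3.1.** Suppose that $\theta$ and $\theta'$ give the same observed law. Let $J$ contain the relevant coordinates of both. The two regression functions agree $\mu$-almost everywhere. Apply Lemma 6.1 to $(\theta-\theta')/2$ with $\lambda=0$ and let $h\to0$. Since $r>k-1$, we get $\theta=\theta'$.

Now let $r\ge1/2$ as well. Then $r\ge k/2$ for every $k$. Put

$$h=1/\lceil n^{1/(2r+1)}\rceil,\qquad\lambda=h^r,\qquad\tau=h^{-r}.$$

On the event (9), every $\theta\in\mathcal E_n$ satisfies

$$\int(|\eta_\theta|-\lambda)_+d\mu=\int_\lambda^\infty\mu(|\eta_\theta|>t)\,dt\le\frac{C(\lambda^{-1}+\tau)}n\le Ch^{r+1},$$

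because the integrand vanishes for $t>L_1$. By Lemma 6.1, the quantity

$$M_n=\max_{\theta\in\mathcal E_n}(|\beta|+\|g\|_\infty)$$

is at most $Ch^{r-k+1}\le Cn^{-\gamma}$ on this event. It is always bounded, and the event fails with probability at most $C\exp(-n^{r/(2r+1)})$. Hence

$$EM_n^2\le Cn^{-2\gamma}.\tag{10}$$

We convert (10) into a risk bound by duality, as in [15]. Write $\mathcal D\theta=(\delta_i\eta_\theta(X_i,Z_i))_{i\le n}$. The minimax theorem [20] permits the exchange of infimum and maximum for a continuous function that is convex in one variable and concave in the other, when the latter ranges over a compact convex set. Using the symmetry of $\Theta_J$, we get

$$\begin{aligned}\inf_\omega\{b_J(\omega)+|\omega|\}&=\inf_\omega\max_{\theta\in\Theta_J}\{\Lambda(\theta)-\omega^T\mathcal D\theta+|\omega|\}\\&=\max_{\theta\in\Theta_J}\inf_\omega\{\Lambda(\theta)-\omega^T\mathcal D\theta+|\omega|\}=\max_{\theta\in\mathcal E_n}\Lambda(\theta).\end{aligned}$$

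The last equality holds because $\inf_\omega\{|\omega|-\omega^T\mathcal D\theta\}$ is $0$ if $|\mathcal D\theta|\le1$ and $-\infty$ otherwise.

Let $\mathcal F$ be generated by all the $(X_i,Z_i,\delta_i)$. By missingness at random and (C-5), the errors are conditionally independent given $\mathcal F$, with mean zero and variance at most $\sigma^2$. Thus

$$E\{(\hat\Lambda-\Lambda(\theta))^2\mid\mathcal F\}\le b_J(\hat\omega)^2+\sigma^2|\hat\omega|^2\le\max(1,\sigma^2)\Big\{\max_{\theta'\in\mathcal E_n}\Lambda(\theta')\Big\}^2.\tag{11}$$

With (10), this proves (i) for $\hat g$ and $\hat\beta$.

Inequality (11) also applies at the $\mathcal F$-measurable points $z=Z_i$. By Jensen's inequality, $\hat\vartheta$ differs from $n^{-1}\sum_i\{\eta_\theta(X_i,Z_i)+\delta_i\varepsilon_i\}$ by at most $Cn^{-2\gamma}$ in mean square. That average has mean $EY$ and variance at most $C/n$. Since $\gamma<1/2$, part (i) follows.

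For (ii), take $\theta\in\mathcal E_n$ with $\beta\ne0$. Integrate first over the coordinate $x_j$ for which $|\beta_j|$ is largest. The density bound gives $\mu(|\eta_\theta|\le t)\le Ct/|\beta|$. Hence $\mu(|\eta_\theta|>c|\beta|)\ge a/2$ for a small $c$. On the event (9), this implies $an/2\le C(|\beta|^{-2}+\tau)$. As $\tau=o(n)$, we obtain $|\beta|\le Cn^{-1/2}$ on $\mathcal E_n$ for large $n$. Now apply (11) with $\Lambda(\theta)=\beta_j$. $\square$

**Proof of Theorem 3.2.** We construct a spline of order $k$ whose zero set has marginal overlap of order $m$, and then smooth it.

*Step 1: a signed hypergraph.* Consider numbers $c_S\in\{-1,0,1\}$, not all zero, indexed by the $k$-subsets of $[d_0]$. Call $S$ an edge if $c_S\ne0$. A *copy* $S'$ of $S$ is a disjoint $k$-set together with a bijection $S\to S'$. For $V\subset S$, let $S^V$ be obtained from $S$ by replacing the elements of $V$ with their images. We need the following property.

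> **(P)** Let $|T|\le m$, and let $\mathcal S$ be a family of edges contained in $T$. There are copies $S'$, $S\in\mathcal S$, disjoint from $T$ and from one another, such that $c_{S^V}=(-1)^{|V|}c_S$ for all $S\in\mathcal S$ and $V\subset S$. Moreover, every edge contained in $T\cup\bigcup_{S\in\mathcal S}S'$ either lies in $T$ or is one of these sets $S^V$.

For $m=k$, take $d_0=2k$. Let the edges be the sets containing one element of each pair $\{i,k+i\}$, with $c_S=(-1)^{|S\setminus[k]|}$. A set $T$ with $|T|\le k$ contains an edge only if it is one, and then its complement is the required copy.

For $m>k$, we use the extension argument for random graphs [21]. Choose the $c_S$ independently and uniformly. Fix $T$ and a nonempty family $\mathcal S$ of its $k$-subsets, and condition on the values $c_S$ with $S\subset T$. The complement of $T$ contains at least $\lfloor(d_0-m)/(k2^m)\rfloor$ disjoint groups of size $k|\mathcal S|$.

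For each group, (P) prescribes the value of $c$ on the $k$-sets that meet the group and lie in its union with $T$. The prescriptions are consistent, because the sets $S^V$ with $V\ne\emptyset$ are distinct. Different groups satisfy them independently, each with probability bounded below in terms of $k$ and $m$. The probability that all groups fail thus decays exponentially in $d_0$. There are only $O(d_0^m)$ pairs $(T,\mathcal S)$, so a nonzero array with (P) exists for large $d_0$.

*Step 2: a spline with a large zero set.* Let $\xi\in(0,1/4)$ be small. Choose a $C^\infty$ function $\phi$ that equals $-k$ on $[0,\xi]$, equals $1$ on $[2\xi,1]$, and has $\phi'>0$ in between. Fix an edge $S_0$. Put $\phi_l=\phi$ for $l\in S_0$, and $\phi_l=1-k-\phi$ otherwise.

Call coordinate $l$ *high* if $\phi_l(z_l)=1$ and *low* if $\phi_l(z_l)=-k$. Each state occupies an interval of length at least $\xi$. Define

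$$F(t)=(t-\tfrac12)^{k-1}1\{t>\tfrac12\},\qquad t_S(z)=\sum_{l\in S}\phi_l(z_l),\qquad f(z)=\sum_Sc_SF(t_S(z)).$$

An edge with a low coordinate has $t_S\le-1$ and contributes nothing. On the box $D=[2\xi,1]^{d_0}$, the coordinates of $S_0$ are high and all others are low. There $f$ equals the constant $f_*=c_{S_0}(k-\frac12)^{k-1}\ne0$.

Let $\mathcal Z=\{f=0\}$. We claim that

$$\big|\{z_{[d_0]\setminus T}:z\in\mathcal Z\}\big|\ge\xi^{d_0}\qquad\text{for every }|T|\le m\text{ and every }z_T.\tag{12}$$

Given $z_T$, let $\mathcal S$ consist of the edges $S\subset T$ with $t_S>1/2$. Take the copies provided by (P). Make their coordinates high, and make all other coordinates outside $T$ low. These choices fill a set of measure at least $\xi^{d_0}$.

Only the edges $S^V$, $S\in\mathcal S$, can now contribute to $f$. Since $\phi_l\le1$, they satisfy $t_{S^V}\ge t_S>1/2$. Hence

$$f=\sum_{S\in\mathcal S}c_S\sum_{V\subset S}(-1)^{|V|}\Big(t_S-\tfrac12+\sum_{l\in V}\{1-\phi_l(z_l)\}\Big)^{k-1}=0,$$

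because each inner sum is a $k$-fold difference of a polynomial of degree $k-1$. This proves (12).

Define the selection rule

$$\pi(x,z)=1\{x_1=0,\ z_{[d_0]}\in\mathcal Z\}+1\{x_1=1,\ z_{[d_0]}\in D\}.$$

By (12), it has overlap of order $m$ with constant $\xi^{d_0}/2$. Both values of $X_1$ occur among the complete cases with positive probability. The other coordinates of $X$ are independent of $(X_1,\delta)$. So (C-4) holds.

*Step 3: smoothing.* Let $H$ be a $C^\infty$ function with values in $[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $0<h\le1/4$, put

$$F_h(t)=(t-\tfrac12)^{k-1}H\big((t-\tfrac12)/h\big),\qquad f_h=\sum_Sc_SF_h(t_S).$$

Then $|f_h-f|\le Ch^{k-1}1_{\mathcal L_h}$, where $\mathcal L_h$ is the set on which $|t_S-\frac12|\le h$ for some edge $S$.

We have $|\mathcal L_h|\le Ch$. Indeed, if $|t_S-\frac12|\le\frac14$, then $t_S$ is at distance at least $1/4$ from the integers. So some $\phi_l(z_l)$, $l\in S$, is at distance at least $1/(4k)$ from both $-k$ and $1$. On that range $\phi_l$ is monotone with $|\phi_l'|\ge c$. Integrating first over $z_l$ gives the bound.

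When every coordinate is high or low, each $t_S$ is an integer and $f_h=f$. In particular $f_h=f_*$ on $D$. The functions $f$ and $f_h$ are bounded uniformly in $h$ and $\xi$, and $|D|\to1$ as $\xi\to0$. We fix $\xi$ so small that

$$\Big|\int f-f_*\Big|\le\frac{|f_*|}4,\qquad\Big|\int f_h-f_*\Big|\le\frac{|f_*|}4\quad\text{for all }h.\tag{13}$$

If $l$ lies in an edge $S$, make $S\setminus\{l\}$ high and all coordinates outside $S$ low. Then $f_h=\pm f_*$ when $l$ is high, and $f_h=0$ when $l$ is low. Therefore

$$\|f_h\|_{[l]}\ge c\qquad\text{for every }l\text{ that lies in an edge.}\tag{14}$$

The derivatives of $f_h$ of order $i$ are bounded by $Ch^{\min(0,k-1-i)}$. If $r>k-1$, interpolation between the orders $r_0$ and $r_0+1$ gives $\|f_h\|_r\le Ch^{k-1-r}$.

*Step 4: conclusion.* Let $e_1$ be the first unit vector of $\mathbb R^p$.

Suppose that $r\le k-1$, so that $k\ge2$. The derivatives of $f$ of order $k-2$ are Lipschitz, and so $\|f\|_r<\infty$. For a small $c_0>0$, the parameter $\theta=c_0(-f_*e_1,f)$ lies in $\Theta_{[d_0]}$. Its regression function vanishes wherever $\pi=1$. By (13), $EY=c_0(\int f-f_*/2)\ne0$. This proves (i).

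Suppose that $r>k-1$. For a small $c_0>0$,

$$\theta_h=c_0h^{r-k+1}(-f_*e_1,f_h)\in\Theta_{[d_0]}.$$

Its regression function vanishes on $\{x_1=1\}\times D$. On $\{x_1=0\}\times\mathcal Z$ it is bounded by $Ch^r1_{\mathcal L_h}$. Hence

$$\int\eta_{\theta_h}^2\,d\mu\le Ch^{2r+1}.\tag{15}$$

By (13) and (14), each of $|\beta_1|$, $\|g\|_2$ and $|EY|$ is at least $ch^{r-k+1}$ under $\theta_h$. All three vanish under $\theta=0$. By (15), the Kullback–Leibler divergence between the two sample laws satisfies $\mathrm{KL}\le Cnh^{2r+1}$.

Every test between two laws has maximal error probability at least $e^{-\mathrm{KL}}/4$ [22, Theorem 2.2]. Choose $h=c_1n^{-1/(2r+1)}$, with $c_1$ so small that $\mathrm{KL}\le\log2$. This proves (ii). $\square$

**Proof of Theorem 3.3.** (i) If $B>n$, then $\rho\ge c$, and the error bound holds because $\|\theta\|\le C$. Let $B\le n$. Theorem 3.1 and Markov's inequality give a constant $C_2$ such that, on the uncorrupted sample,

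$$P(\|\hat\theta_{J,b}-\theta\|>C_2\rho)\le1/10$$

for every block $b$ and every $J\supset J_0$ with $|J|=\min(2s,d)$.

The blocks are independent. For a given $J$, Hoeffding's inequality shows that at least $B/4$ blocks exceed this error with probability at most $e^{-0.045B}\le\alpha d^{-2s}$. There are at most $d^{2s}$ sets $J$, and the adversary affects at most $N\le B/25$ blocks. So, with probability at least $1-\alpha$, for every such $J$ more than half of the $\hat\theta_{J,b}$ lie within $C_2\rho$ of $\theta$.

On this event, the net point of $\Theta_{J_0}$ nearest to $\theta$ has criterion (4) at most $C_2\rho+1/n$. The same is then true of the minimizer $(\tilde\theta,\tilde I)$. Choose $J\supset\tilde I\cup J_0$ of size $\min(2s,d)$. At least half of the $\hat\theta_{J,b}$ lie within $C_2\rho+1/n$ of $\tilde\theta$, and more than half lie within $C_2\rho$ of $\theta$. One block has both properties, so

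$$\|\tilde\theta-\theta\|\le2C_2\rho+1/n\le C_1\rho.$$

Each effect is a seminorm bounded by $\|\cdot\|$. Every estimated effect is therefore within $C_1\rho$ of the true one, which gives the selection statement.

(ii) We use the construction of Theorem 3.2 with $m=k$ and $d_0=2k$. For each of the three values $v=\log(1/\alpha)$, $v=N\ge1$ and $v=\log d$, put

$$h=\min\{1/4,\ c_1(v/n)^{1/(2r+1)}\},$$

with $c_1$ small. We give hypotheses that no test identifies with probability $1-\alpha$. They are separated by $ch^{r-k+1}$ and have different sets of relevant covariates. By (14), their nonzero effects are at least $ch^{r-k+1}$. For the largest of the three values of $v$ we have $h^{r-k+1}\ge c\rho$, so this proves both assertions.

*The case $v=\log(1/\alpha)$.* Compare $0$ and $\theta_h$ with Gaussian errors. By (15), $\mathrm{KL}\le\frac14\log(1/\alpha)$. Every test therefore errs with probability at least $\alpha^{1/4}/4>\alpha$ under one of the two laws.

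*The case $v=N$.* We use the familiar two-point law for heavy tails (compare [23]). Decrease $c_0$ so that $\eta=\eta_{\theta_h}$ satisfies $|\eta|\le\sigma$. Under $\theta=0$, let $Y=0$. Under $\theta_h$, given the covariates, let $Y=\sigma^2/\eta$ with probability $\eta^2/\sigma^2$, and $Y=0$ otherwise. Both laws satisfy (C-5).

By (15), the expected number of nonzero observed responses under $\theta_h$ is at most $Cnh^{2r+1}\le N/2$. With probability at least $1/2$ there are at most $N$ of them, and the adversary replaces them by zero. The two samples can thus be coupled to coincide with probability at least $1/2$. Every test errs with probability at least $1/4>\alpha$ under one of them.

*The case $v=\log d$.* Put $M=\lfloor d/(2k)\rfloor$. If $M<16$, then $\log d\le C\log(1/\alpha)$, and the first case applies. Otherwise, form $M$ independent groups of $2k$ coordinates, each group uniform on $\mathcal Z$. Let the remaining coordinates be independent and uniform. Take $X$ uniform on $\{0,1\}^p$ and independent of $Z$, with $\pi\equiv1$ and Gaussian errors. By (12), condition (C-2) holds with $A=\xi^{-4ks}$, and (C-3) holds with $a=\xi^{2k^2}$.

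In hypothesis $j$, let $\beta=0$ and let $g$ be $c_0h^{r-k+1}f_h$ applied to group $j$. By (14), these hypotheses are pairwise separated by $ch^{r-k+1}$. The divergence of each from the law with $\theta=0$ is at most $Cnh^{2r+1}\le\frac14\log M$. By Fano's inequality, every test has average error probability at least

$$1-\frac{\frac14\log M+\log2}{\log M}\ge\frac12>\alpha.$$

This completes the proof. $\square$
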